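# Sequential Rate-Distortion Trade-offs with Out-of-Order Packets: The Exact Region for Scalar Gauss-Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential rate-distortion theory assumes that data reach the decoder in the order in which they were sent. This fails when a source is carried by links with different delays. We determine the rate-distortion region for real-time mean-square estimation of a time-varying scalar Gauss-Markov source, with nonzero coefficients, from finitely many packets with arbitrary known departure and arrival times. Achievability is in the usual limit of many independent copies of the source, and the converse holds for any number of copies. The region is attained, up to time sharing, by a linear sensor, a causal linear precoder and a linear estimator. Its boundary is generated by an explicit system of particles that overtake one another on a line. An example shows that the precoder cannot be omitted, so sensor-estimator separation does not survive reordering. We also obtain a parametric closed form for two links with delays zero and two, and consequences for noisy links and scalar LQG control.

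## I. Introduction

We consider the following real-time communication problem. An encoder observes a random process $\mathbf x_t$ and sends packets to a decoder. Each packet has a size, a departure time and an arrival time. At every time $t$ the decoder must estimate $\mathbf x_t$ from the packets it has received. A typical case is a narrow fast link in parallel with a wide slow one. Such combinations occur in multipath networks and in models of sensorimotor control [1]. We ask which packet sizes are needed for a given accuracy.

When packets arrive in order, the answer is given by sequential rate-distortion (SRD) theory [2]–[5]. Tanaka, Kim, Parrilo and Mitter [6] showed that the Gaussian SRD function is the value of a semidefinite program. Their derivation rests on the *sensor-estimator separation principle*: an optimal test channel is a memoryless linear sensor followed by a Kalman filter. For scalar sources, the region under per-step rate constraints is known [7], [8]. For general sources, the SRD function is within a logarithmic gap of the operational rate [9]. Frame delays [5] and delayed side information [10] have also been studied, again for a single ordered stream.

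Reordering changes the nature of the problem. A slow packet is written before the fast packets that overtake it, but it is read after them. Each fast packet must therefore be useful both without the slow packet and with it. With two packets and only a final estimate, the problem is Oohama's Gaussian one-helper problem [11]. Requiring an earlier estimate adds a conflict of the kind found in multiple description coding [12], [13]. To our knowledge, the region has not been determined even for one overtaking.

We solve the problem for scalar Gauss-Markov sources and every pattern of known delays (Theorems 1 and 2). The main idea is to treat a *future value of the source* as side information and to let it recede to infinity. While it recedes, the packets are re-sorted from departure order to arrival order. A particle system specifies when each exchange should occur. A single trajectory of this system yields both a coding scheme and a matching converse.

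The individual tools are classical. The code combines correlated descriptions [13] with binning [14]; see also [15]. Bounding the dependence between two descriptions through a noisy copy of the source is due to Ozarow [12], and chains of such copies appear in [16]. Integration of Fisher information along a noise path goes back to Stam [17] and is used for multiterminal source coding in [18]. Our contribution is the particle system, which makes all these bounds tight at once.

Section II states the problem. Section III gives the region, and Section IV constructs its boundary. Section V treats a stationary problem, Section VI gives applications, and Section VII works out an example. The longer proofs are in the appendices.

**Notation:** Random variables are bold and logarithms are natural. We write $\mathbf x^t=(\mathbf x_1,\dots,\mathbf x_t)$ and $\mathbf u_A=(\mathbf u_j)_{j\in A}$. A dot denotes differentiation in $\tau$.

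## II. Problem Formulation

Consider the source
$$
\mathbf x_1=\mathbf w_1,\qquad \mathbf x_t=a_t\mathbf x_{t-1}+\mathbf w_t,\quad t=2,\dots,T, \tag{1}
$$
where $a_t\neq0$ and the $\mathbf w_t\sim\mathcal N(0,W_t)$ are independent with $W_t>0$. Suppose first that one packet of rate $R_t$ is delivered immediately at each step. The optimal distortions are then [7]
$$
D_t=(a_t^2D_{t-1}+W_t)e^{-2R_t},\qquad D_0=0. \tag{2}
$$
This solution has two notable features:

- **Fact 1:** One code minimizes all the $D_t$ simultaneously.
- **Fact 2:** The optimal test channel is a memoryless linear sensor followed by a Kalman filter.

Section VII shows that both can fail under reordering.

### A. SRD problem with arbitrary delays

There are $K$ packets. Packet $j$ departs at time $s_j\in\{1,\dots,T\}$ and arrives at an integer time $t_j\ge s_j$. We number the packets so that $s_1\le\dots\le s_K$. The schedule is known at both ends, and $S_t=\{j:t_j\le t\}$ is the set received by time $t$.

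A *code of block length $n$* acts on $n$ independent copies of (1), so that $\mathbf x_t\in\mathbb R^n$. The content $\mathbf m_j$ of packet $j$ is a function of $\mathbf x^{s_j}$. The estimate $\mathbf z_t$ is a function of $\mathbf m_{S_t}$.

A pair $(R,D)\in\mathbb R_+^K\times\mathbb R_+^T$ is *achievable* if, for every $\epsilon>0$, there is a code in which each $\mathbf m_j$ takes at most $e^{n(R_j+\epsilon)}$ values and
$$
\tfrac1n\mathbb E\|\mathbf x_t-\mathbf z_t\|^2\le D_t+\epsilon,\qquad t=1,\dots,T.
$$
The set $\mathcal R$ of achievable pairs is closed, and it is convex by time sharing.

### B. Sensor-precoder design problem

Put
$$
\kappa_t=\prod_{i=2}^ta_i,\qquad \tau_t=\sum_{i\le t}\frac{W_i}{\kappa_i^2},\qquad \theta_j=\tau_{s_j}.
$$
The process $\mathbf x_t/\kappa_t$ has independent increments. We may therefore write $\mathbf x_t=\kappa_t\mathbf b(\tau_t)$, where $\mathbf b$ is a standard Brownian motion on $[0,\infty)$.

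A *linear scheme* for one copy of the source consists of numbers $\mu_j\ge0$, a unit lower triangular $K\times K$ matrix $L$, and a total order $\prec$ on the packets such that $t_j<t_k$ implies $j\prec k$. It defines
$$
\mathbf y_j=\sqrt{\mu_j}\,\mathbf b(\theta_j)+\mathbf v_j,\qquad \mathbf u=L\mathbf y, \tag{3}
$$
where the $\mathbf v_j\sim\mathcal N(0,1)$ are independent of each other and of $\mathbf b$. Thus $\mathbf y_j$ is a memoryless measurement of $\mathbf x_{s_j}$, and $L$ is a causal precoder.

Let $\mathcal G$ be the set of $(R,D)\in\mathbb R_+^K\times\mathbb R_+^T$ such that some linear scheme satisfies, for all $j$ and $t$,
$$
R_j\ge\tfrac12\log\operatorname{Var}(\mathbf u_j\mid \mathbf u_k,\ k\prec j),\qquad D_t\ge\operatorname{Var}(\mathbf x_t\mid\mathbf u_{S_t}). \tag{4}
$$

### C. Soft-constrained problem

For *prices* $c_j>0$ and weights $\lambda_t>0$, define
$$
\Phi(R,D)=2\sum_jc_jR_j+\sum_t\lambda_tD_t,\qquad \Lambda_j=\sum_{t=t_j}^T\lambda_t\kappa_t^2. \tag{5}
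$$
The number $\Lambda_j$ is the total weight of the estimates that can use packet $j$. It is zero if $t_j>T$.

## III. Sensor-Precoder-Estimator Structure

The first step is a coding lemma, proved in Appendix B. Codewords are selected in departure order and decoded in arrival order.

**Lemma 1.** $\mathcal G\subseteq\mathcal R$.

Our main result is that no code does better.

**Theorem 1.** For the source (1) and every schedule, $\mathcal R$ is the closed convex hull of $\mathcal G$.

The proof is completed in Section IV.

**Remark 1.** If $\prec$ is the departure order, then $L$ has no effect on (4). With one undelayed packet per step, (4) reduces to (2) and to the scalar case of the sensor design problem in [6].

## IV. Particle-Based Synthesis

We now minimize $\Phi$. The construction runs in the Brownian time $\tau$, which continues beyond $\tau_T$.

### A. The particle system

Packet $j$ is represented by a particle on $[0,\infty)$ with price $c_j$, position $X_j(\tau)$ and mass $q_j(\tau)$. At each time the $k$ particles present have a ranking $j_1,\dots,j_k$, with the leader first. For $1\le i\le k$, let
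$$
A_i=\{j_1,\dots,j_i\},\qquad p_i=\frac1\tau+\sum_{j\in A_i}q_j,
$$
$$
d_i=X_{j_i}-X_{j_{i+1}},\qquad \beta_i=c_{j_i}-c_{j_{i+1}}.
$$
Here $X_{j_{k+1}}=c_{j_{k+1}}=0$, $A_0=\emptyset$ and $p_0=1/\tau$. Between events, masses and positions evolve by
$$
\dot p_i=-p_i^2,\qquad \dot d_i=\beta_i\,p_i^2. \tag{6}
$$
There are two kinds of events:

- *Entry.* At time $\theta_j$, particle $j$ enters with position $0$, mass $\mu_j$ and the last rank. Entries occur in the order $1,\dots,K$.
- *Overtaking.* When $d_i=0$ and $\beta_i<0$, particles $j_i$ and $j_{i+1}$ may exchange ranks. Each keeps its position and mass.

A *trajectory* is such an evolution in which every gap $d_i$ stays nonnegative. Several events may occur, in sequence, at the same time.

We record some immediate properties. Only a particle of higher price can overtake. Hence each pair exchanges ranks at most once, the overtaken particle has the smaller index, and there is a *final ranking*. Since $\dot q_{j_i}=-q_{j_i}(p_i+p_{i-1})$, a mass that starts positive stays positive, and a mass that starts at zero stays zero.

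A *cell* is a set $A_i$ together with the maximal period during which it consists of the first $i$ particles. Its gap is continuous and equals zero when the cell begins. If the cell ends at a finite time, the gap is again zero then. By (6), throughout a cell,
$$
p_i(\tau)=\frac1{\tau-\ell}
$$
for a constant $\ell\ge0$, called its *level*. In particular, all gaps and positions have finite limits.

Let $\ell_1,\dots,\ell_K$ be the levels of the final cells, and put $\ell_0=0$. Using the final ranking, define
$$
R_j^*=\frac12\int_{\theta_j}^\infty q_j(\tau)\,d\tau,\qquad g_{j_i}=\ell_i-\ell_{i-1}=\lim_{\tau\to\infty}\tau^2q_{j_i}(\tau). \tag{7}
$$

The next lemma says that the masses can be chosen so that every particle of positive mass comes to rest at its target $\Lambda_j$. It is proved in Appendix C.

**Lemma 2.** Let the prices be positive and distinct. Every $\mu\in\mathbb R_+^K$ determines a trajectory, with unique positions and masses. Moreover, there is a $\mu$ such that
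$$
X_j(\infty)\ge\Lambda_j\ \text{ for all } j,\ \text{ with equality whenever }\mu_j>0. \tag{8}
$$

### B. A scheme and a bound from one trajectory

In this subsection the prices are positive but need not be distinct, and $j_i$ and $A_i$ refer to the final ranking. The following lemma is proved in Appendix D.

**Lemma 3.** For every trajectory there is a unit lower triangular $L$ such that the variables (3) satisfy
$$
\tfrac12\log\operatorname{Var}(\mathbf u_{j_i}\mid\mathbf u_{A_{i-1}})=R^*_{j_i},\qquad \operatorname{Var}(\mathbf b(\tau)\mid\mathbf u_{A_i})=\tau-\ell_i
$$
for all $i$ and all $\tau\ge\max_{j\in A_i}\theta_j$. If $\mu_j=0$, then $\mathbf u_j$ is independent of $(\mathbf b,(\mathbf u_k)_{k\ne j})$.

For the converse, let $\mathbf b$ be $n$-dimensional. Call $\mathbf o_1,\dots,\mathbf o_K$ a *description* if, for each $j$, the variables $\mathbf o_1,\dots,\mathbf o_j$ and $\mathbf b|_{[0,\theta_j]}$ are jointly independent of the increments of $\mathbf b$ after $\theta_j$.

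We consider discrete descriptions of finite entropy, and also those of the form (3). In the latter case $H$ denotes differential entropy. Define
$$
e_A=\tfrac1n\mathbb E\big\|\mathbb E[\mathbf b(\tau)\mid\mathbf o_A]\big\|^2 .
$$
This number is the same for all $\tau\ge\max_{j\in A}\theta_j$, and it is nondecreasing in $A$. Also put
$$
\eta_j=\tfrac1nH(\mathbf o_j\mid\mathbf o_1,\dots,\mathbf o_{j-1},\mathbf b(\theta_j)),\qquad r_{j_i}=\tfrac1nH(\mathbf o_{j_i}\mid\mathbf o_{A_{i-1}})-\eta_{j_i}.
$$

**Lemma 4.** For every trajectory, every $n$ and every such description,
$$
2\sum_jc_jr_j-\sum_id_i(\infty)\,e_{A_i}\ \ge\ 2\sum_jc_jR_j^*-\sum_id_i(\infty)\,\ell_i . \tag{9}
$$

This is the central inequality of the paper. Its proof is in Appendix E.

### C. Solution of the soft-constrained problem

**Theorem 2.** Let the $c_j$ be positive and distinct, and let all $\lambda_t>0$. Take any trajectory satisfying (8), and put
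$$
D_t^*=\kappa_t^2\Big(\tau_t-\sum_{j\in S_t}g_j\Big).
$$
Then $(R^*,D^*)\in\mathcal G$. Moreover, every code of every block length satisfies
$$
\frac2n\sum_jc_jH(\mathbf m_j)+\frac1n\sum_t\lambda_t\mathbb E\|\mathbf x_t-\mathbf z_t\|^2\ \ge\ \Phi(R^*,D^*). \tag{10}
$$
In particular, $(R^*,D^*)$ minimizes $\Phi$ over $\mathcal R$.

*Proof.* Take $L$ from Lemma 3. Every particle moves with positive speed (Appendix C), so (8) forces $\mu_j=0$ when $t_j>T$. If $j$ and $k$ have positive mass and $t_j<t_k$, then
$$
X_j(\infty)=\Lambda_j>\Lambda_k=X_k(\infty).
$$
Thus the final ranking of the particles of positive mass respects arrival times. The remaining $\mathbf u_j$ are independent noise with $R_j^*=g_j=0$, and they can be placed anywhere in the order. This gives a linear scheme for which (4) holds with equality at $(R^*,D^*)$.

Now apply Lemma 4 to a code, with $\mathbf o_j=\mathbf m_j$. We have $r_j\le H(\mathbf m_j)/n$, and the distortion at time $t$ is at least $\kappa_t^2(\tau_t-e_{S_t})$. By (8) and the monotonicity of $e_A$,
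$$
\sum_t\lambda_t\kappa_t^2e_{S_t}=\int_0^\infty e_{\{j:\Lambda_j>x\}}\,dx\le\int_0^\infty e_{\{j:X_j(\infty)>x\}}\,dx=\sum_id_i(\infty)e_{A_i}.
$$
The equality part of (8) gives
$$
\sum_id_i(\infty)\ell_i=\sum_jX_j(\infty)g_j=\sum_j\Lambda_jg_j=\sum_t\lambda_t\kappa_t^2\sum_{j\in S_t}g_j .
$$
Substituting these relations into (9) proves (10). ∎

*Proof of Theorem 1.* One inclusion follows from Lemma 1. Suppose that a point of $\mathcal R$ lies outside the closed convex hull of $\mathcal G$. Then some linear functional is strictly smaller at that point than its infimum over $\mathcal G$.

The coefficients of this functional are nonnegative, because $\mathcal G$ is closed under increasing any coordinate. Since $\mathcal G$ lies in the nonnegative orthant, slightly increasing the coefficients preserves the strict inequality. We may therefore take the functional to be $\Phi$, with positive weights and distinct positive prices. This contradicts Theorem 2. ∎

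**Remark 2.** Since $\int p_i^2\,d\tau=-p_i$, every event time is obtained by rational operations. There are at most $K(K+1)/2$ events. For given $(c,\mu)$, the point $(R^*,D^*)$ is thus computed by finitely many arithmetic operations and logarithms. Condition (8) plays the role of the water-level condition in reverse water-filling. We do not claim a finite-dimensional semidefinite representation of $\mathcal R$.

## V. Stationary Problems

Let $a_t=a\ne0$ and $W_t=W$ for $t\ge2$. At each step, send a fast packet with delay $0$ and a slow packet with delay $2$. This is the smallest difference of delays that causes reordering.

Call $(R_f,R_s,D)$ *sustainable* if there are achievable pairs, one for each horizon $T$, whose time-averaged fast rate, slow rate and distortion have upper limits at most $R_f$, $R_s$ and $D$.

**Theorem 3.** Let $R_f,R_s\ge0$ with $R_f+R_s>\max\{0,\log|a|\}$. Put
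$$
V=\frac{W}{e^{2(R_f+R_s)}-a^2},\qquad \Pi=a^2V+W,
$$
and assume $W_1\ge\Pi$. For $P\in[V,\Pi]$, define $N>0$ and $D$ by
$$
N(N+W)=a^2P^2,\qquad \frac1{D+N}=\frac1{P+N}+\frac1{a^2P+W+N}-\frac1{\Pi+N}. \tag{11}
$$
There is a $P\in[V,\Pi]$ such that
$$
e^{2R_f}=\frac{\Pi\,(P+N)(a^2P+W+N)}{P\,(\Pi+N)(D+N)} . \tag{12}
$$
For any such $P$, the least sustainable distortion at rates $(R_f,R_s)$ is $D$.

The proof is in Appendix F. The assumption on $W_1$ holds automatically if $|a|<1$ and the source is stationary. For $R_s=0$ we may take $P=V$. This gives $D=V$ and recovers the scalar SRD function $\frac12\log(a^2+W/D)$.

## VI. Applications and Related Works

### A. Noisy links

Replace packet $j$ by $n$ uses of a discrete memoryless channel of capacity $C_j>0$, whose output is delivered at time $t_j$. The channel noises are independent of each other and of the source. The input block of channel $j$ may depend on $\mathbf x^{s_j}$ and, through feedback, on the outputs of channels $1,\dots,j-1$.

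**Corollary 1.** A distortion vector $D$ can be approached over these channels if and only if $(C,D)\in\mathcal R$. Thus separate source and channel coding is optimal, and this feedback does not help.

*Proof.* The output blocks $\mathbf o_j$ form a description. If $\mathbf i_j$ is the input block, then $n\eta_j\ge H(\mathbf o_j\mid\mathbf i_j)$. Hence $r_j\le I(\mathbf i_j;\mathbf o_j)/n\le C_j$, and the proofs of Theorems 1 and 2 give necessity.

For sufficiency, apply repeated copies of a source code to all but a small fraction of the source copies, so that the rates are strictly below the capacities. Estimate the remaining copies by zero, and use channel codes with vanishing error probability. The source code has finitely many reproductions, so channel errors add vanishing distortion. ∎

### B. Networked control

Consider $n$ copies of the plant $\mathbf x_{t+1}=a_{t+1}\mathbf x_t+\mathbf f_t+\mathbf w_{t+1}$, with coefficients and noise as in (1). The encoder observes the state, and the input $\mathbf f_t$ is a function of $\mathbf m_{S_t}$. For $\rho\ge0$, the cost is
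$$
\frac1n\sum_{t=1}^T\mathbb E\big(\|\mathbf x_{t+1}\|^2+\rho\|\mathbf f_t\|^2\big).
$$
Completing squares writes it as $J_0+\frac1n\sum_t\Theta_t\mathbb E\|\mathbf x_t+\mathbf f_t/k_t\|^2$. Here $J_0$ is the full-information cost, $k_t\ne0$ is the LQR gain and $\Theta_t>0$.

**Corollary 2.** The least cost achievable at packet rates $R$ is
$$
J_0+\min\Big\{\sum_t\Theta_tD_t:(R,D)\in\mathcal R\Big\}.
$$

*Proof.* We use the reduction of [3]. Write $\mathbf x_t=\bar{\mathbf x}_t+\boldsymbol\delta_t$, where $\bar{\mathbf x}$ is the uncontrolled process (1). The term $\boldsymbol\delta_t$ is a function of $\mathbf m_{S_{t-1}}$, so both ends can compute it. By induction, each $\mathbf m_j$ is a function of $\bar{\mathbf x}^{s_j}$, and the encoder can implement any such function. The relation $\mathbf z_t=-\mathbf f_t/k_t-\boldsymbol\delta_t$ therefore matches control policies with codes for $\bar{\mathbf x}$. Under this matching, $\mathbf x_t+\mathbf f_t/k_t=\bar{\mathbf x}_t-\mathbf z_t$. ∎

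### C. Networks with relays

Theorem 1 applies to any network in which packets are forwarded along prescheduled routes. It does not cover relays that combine packets. Such coding can increase delay-constrained throughput even for a single source and destination [19].

## VII. Example

Take $T=3$ and $a_t=W_t=1$, so that $\mathbf x_t=\mathbf b(t)$. Packet 1 departs at time 1 and arrives at time 3. Packet 2 departs and arrives at time 2. Choose $c=(1,6)$ and $\mu=(1,\frac13)$.

The cells $\{1\}$ and $\{1,2\}$ have levels $\frac12$ and $1$. The first gap grows to $\frac43$ at $\tau=2$ and closes at $\tau=3$. The new cell $\{2\}$ then has
$$
p=\tfrac13+\tfrac12-\tfrac25=\tfrac{13}{30},
$$
so its level is $\frac9{13}$. The final gaps are $\frac{13}6$ and $\frac72$. Hence (8) holds for $\lambda=(1,\frac{13}6,\frac72)$, and Theorem 2 gives the optimal point
$$
e^{2R_1^*}=\tfrac{25}{13},\qquad e^{2R_2^*}=\tfrac{39}{25},\qquad D^*=\big(1,\tfrac{17}{13},2\big).
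$$
The precoder is $\mathbf u_1=\mathbf y_1$, $\mathbf u_2=\mathbf y_2-\mathbf y_1/(5\sqrt3)$. The fast packet subtracts part of a measurement that is still in transit.

**Proposition 1.** In this example:

1. At rates $R^*$, the values $D_2=\frac{50}{39}$ and $D_3=\frac{77}{39}$ are each achievable, but they are not achievable together.
2. The point $(R^*,D^*)$ is outside the closed convex hull of the pairs given by linear schemes with $L=I$.

*Proof.* Using packet 2 alone gives $D_2=2e^{-2R_2^*}=\frac{50}{39}$. Decoding both packets at time 3, in departure order, gives
$$
D_3=1+(1+e^{-2R_1^*})e^{-2R_2^*}=\tfrac{77}{39}.
$$
These values are below $D_2^*$ and $D_3^*$, respectively. Achieving both would contradict Theorem 2.

For schemes with $L=I$, the least value of $\Phi$ allowed by (4) is continuous in $\mu$ and tends to infinity as $\|\mu\|\to\infty$. It therefore attains a minimum. If that minimum equalled $\Phi(R^*,D^*)$, then (9) would hold with equality for $\mathbf o=\mathbf y$.

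By Remark 3 in Appendix E, equality requires $e_{\{1\}}=\frac12$ and $e_{\{1,2\}}=1$, and hence $\mu=(1,\frac13)$. It also requires $\operatorname{Cov}(\mathbf y_1,\mathbf y_2\mid\mathbf b(3))=0$. But this covariance is $1/(3\sqrt3)$. ∎

## VIII. Conclusion

We have determined the sequential rate-distortion region of the scalar Gauss-Markov source (1) for every known pattern of packet delays, in the limit of many independent copies. Gaussian test channels remain optimal, provided that a causal precoder is placed between the sensor and the estimator. Our method uses the total ordering of scalar noise levels. The corresponding problem for the general vector sources of [6] remains open, as does the case of delays unknown to the encoder.

## Appendix A: Mathematical Preliminaries

Let $\mathcal J$ denote the trace of the Fisher information matrix of a random vector in $\mathbb R^n$. We use three standard facts [17], [20]. Let $\mathbf x$ have finite variance, and let $\mathbf g_s\sim\mathcal N(0,sI)$, $s>0$, be independent of it.

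- *De Bruijn's identity:* $\frac{d}{ds}h(\mathbf x+\mathbf g_s)=\frac12\mathcal J(\mathbf x+\mathbf g_s)\le\frac n{2s}$.
- *Stam's inequality:* $\mathcal J(\mathbf x+\mathbf g_s)\le\alpha^2\mathcal J(\mathbf x)+(1-\alpha)^2n/s$ for $0<\alpha<1$.
- *The Cramér-Rao inequality:* $\mathcal J(\mathbf x)\,\mathbb E\|\mathbf x-\mathbb E\mathbf x\|^2\ge n^2$ whenever $\mathcal J(\mathbf x)$ is finite.

Fix a description and a nonempty set $A$, and write $\theta_A=\max_{j\in A}\theta_j$. For $\tau>\theta_A$, let $nJ_A(\tau)$ be the Fisher information of the conditional law of $\mathbf b(\tau)$ given $\mathbf o_A$, averaged over $\mathbf o_A$.

Apply the three facts conditionally and average, using Jensen's inequality for the last. For $\theta_A<\tau<\tau'$ we obtain
$$
\frac{d}{d\tau}\,\frac2nH(\mathbf o_A\mid\mathbf b(\tau))=J_A(\tau)-\frac1\tau, \tag{13}
$$
$$
J_A(\tau')\le\alpha^2J_A(\tau)+\frac{(1-\alpha)^2}{\tau'-\tau}, \tag{14}
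$$
$$
J_A(\tau)\ge\frac1{\tau-e_A}. \tag{15}
$$
In (13) we used $H(\mathbf o_A\mid\mathbf b(\tau))=H(\mathbf o_A)-h(\mathbf b(\tau))+h(\mathbf b(\tau)\mid\mathbf o_A)$.

The function $I(\mathbf o_A;\mathbf b(\tau))$ is finite, and it is nonincreasing on $[\theta_A,\infty)$ by data processing. Lower semicontinuity of mutual information then makes it continuous at $\theta_A$. Consequently (13) can be integrated from $\theta_A$, and $J_A-1/\tau$ is nonnegative and integrable on $(\theta_A,\infty)$.

## Appendix B: Proof of Lemma 1

Fix a linear scheme, a pair $(R,D)$ satisfying (4), and $\epsilon>0$. Let $\boldsymbol\omega_j=(\mathbf x^{s_j},\mathbf u_1,\dots,\mathbf u_{j-1})$. Since $L$ is unit lower triangular, $\mathbf u_j$ equals a linear function of $\boldsymbol\omega_j$ plus $\mathbf v_j$. Put
$$
I_j=I(\mathbf u_j;\boldsymbol\omega_j),\qquad I_j'=I(\mathbf u_j;(\mathbf u_k)_{k\prec j}).
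$$
The rate condition in (4) then reads $R_j\ge I_j-I_j'$. We call the law of $n$ independent copies of $(\mathbf x^T,\mathbf u)$ the *target law*.

*Codebooks.* Codebook $j$ has $\lceil e^{n(I_j+2\epsilon)}\rceil$ entries. Each entry consists of a codeword drawn from the target marginal of $\mathbf u_j$, a uniform mark in $[0,1]$, and a uniform label among $\lceil e^{n(R_j+4\epsilon)}\rceil$ values. All these are independent.

*Encoding.* Proceed in the order $1,\dots,K$. Form $\boldsymbol\omega_j$ from the source and the codewords already selected. For a candidate codeword, let $\phi$ be the ratio of its target conditional density given $\boldsymbol\omega_j$ to its marginal density. Put $M=e^{n(I_j+\epsilon)}$.

Select the first entry for which $\phi\le M$ and the mark is at most $\phi/M$, and send its label. If there is none, use the zero codeword and a fixed label.

Let $\pi$ be the target conditional probability of $\{\phi\le M\}$ given $\boldsymbol\omega_j$. Selection fails with conditional probability at most $\exp(-\pi e^{n\epsilon})$. On success, the codeword has the target conditional law, conditioned further on $\phi\le M$. Under the target law, $\pi\to1$ in probability by the law of large numbers. Induction on $j$ shows that the source and the selected codewords are within $o(1)$ of the target law in total variation.

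*Decoding.* Proceed in the order $\prec$. Look for the unique entry that has the received label and whose information density with the previously decoded codewords is at least $n(I_j'-\epsilon)$. To bound the probability of a first error, we may use the true earlier codewords in this test. The selected entry passes it with probability tending to one.

Consider a fixed entry of codebook $j$. If it is not selected, deleting it changes no selected codeword and no transmitted label. The codewords and labels produced after deletion are independent of that entry. By Markov's inequality for the likelihood ratio, the probability that the entry is unselected and passes the test is at most
$$
e^{-n(R_j+4\epsilon)}\,e^{-n(I_j'-\epsilon)}.
$$
Summing over entries gives at most $2e^{-n\epsilon}$.

*Distortion.* At time $t$, apply the linear estimator $\mathbb E[\mathbf x_t\mid\mathbf u_{S_t}]$ coordinatewise. Project the result onto the ball of squared radius $n(\kappa_t^2\tau_t+1)$. With probability tending to one, the projections are inactive and $\|\mathbf x_t-\mathbf z_t\|^2\le n(D_t+\epsilon)$ for all $t$.

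Fix codebooks for which this probability still tends to one. The variables $\|\mathbf x_t\|^2/n$ are uniformly integrable and $\|\mathbf z_t\|^2/n$ is bounded. The exceptional event therefore contributes $o(1)$ to the distortion. Since $\epsilon$ is arbitrary, $(R,D)\in\mathcal R$. ∎

## Appendix C: Proof of Lemma 2

*Existence and uniqueness.* Run (6) until an entry occurs or a gap vanishes. Then sort coincident particles by decreasing price, using adjacent exchanges. Every zero gap now has $\beta_i>0$, so the motion continues for a positive time. The number of events is bounded, so this defines a trajectory.

In any trajectory, the ranking just after time $\tau$ must sort the particles by their positions at $\tau$, with ties resolved by decreasing price. Otherwise a gap would become negative. Uniqueness for (6) therefore gives uniqueness of positions and masses.

*Speeds.* With $k$ particles present, summation by parts gives
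$$
\dot X_{j_i}=\sum_{l=i}^k\beta_lp_l^2=c_{j_i}p_i^2+\sum_{l=i+1}^kc_{j_l}(p_l^2-p_{l-1}^2).
$$
Write $\bar p=p_k$. Every speed then lies between $c_{\min}\bar p^2$ and $c_{\max}\bar p^2$.

The function $\bar p$ jumps by $\mu_j$ at entry $j$, satisfies $\dot{\bar p}=-\bar p^2$ otherwise, and tends to zero. Also $\bar p\le1/(\tau-\theta_K)$ for $\tau>\theta_K$. It follows that
$$
X_j(\infty)\ge c_{\min}\mu_j,\qquad 0\le X_j(\infty)-X_j(\tau)\le\frac{c_{\max}}{\tau-\theta_K}\quad(\tau>\theta_K). \tag{16}
$$

*Continuity.* Take a sequence of initial mass vectors converging to $\mu$. There are finitely many possible event sequences. Hence every subsequence has a further subsequence along which the event sequence is fixed and the event times converge in $[\theta_1,\infty]$. The events whose times diverge form a final string of overtakings, which we discard.

For a fixed event sequence, positions and masses depend continuously on the initial masses and the event times. In the limit, gaps remain nonnegative and vanish at overtakings. The limit is therefore the unique trajectory for $\mu$. The tail bound in (16) now shows that $\mu\mapsto X(\infty)$ is continuous.

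*Choice of masses.* Take $M>\max_j\Lambda_j/c_{\min}$. By Brouwer's theorem, the map
$$
\mu_j\mapsto\min\big\{M,\max\{0,\ \mu_j+\Lambda_j-X_j(\infty)\}\big\}
$$
has a fixed point in $[0,M]^K$. There $\mu_j=M$ is impossible, since (16) would give $X_j(\infty)>\Lambda_j$. The remaining fixed-point conditions are exactly (8). ∎

## Appendix D: Proof of Lemma 3

We build $\mathbf u$ along the trajectory. When particle $j$ enters, put $\mathbf u_j=\mathbf y_j$. When $k$ overtakes $j$ at time $\tau$, let $A$ be the set ranked ahead of both, and make the replacement
$$
\mathbf u_k\ \leftarrow\ \mathbf u_k-\frac{\operatorname{Cov}(\mathbf u_k,\mathbf u_j\mid\mathbf u_A,\mathbf b(\tau))}{\operatorname{Var}(\mathbf u_j\mid\mathbf u_A,\mathbf b(\tau))}\,\mathbf u_j . \tag{17}
$$
Since $j<k$, the relation $\mathbf u=L\mathbf y$ stays unit lower triangular. In particular, $\mathbf u$ is nondegenerate given $\mathbf b$, so the denominator is positive.

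We claim that at every stage, for the current ranking,
$$
\operatorname{Var}(\mathbf b(\tau)\mid\mathbf u_{A_i})=\frac1{p_i},\qquad \log\operatorname{Var}(\mathbf u_{j_i}\mid\mathbf u_{A_{i-1}},\mathbf b(\tau))=\int_{\theta_{j_i}}^\tau q_{j_i}. \tag{18}
$$

*At an entry.* The measurement $\mathbf y_j$ raises the posterior precision of $\mathbf b(\theta_j)$ by $\mu_j$. Its variance given $\mathbf b(\theta_j)$ and the earlier variables is $1$. So (18) is preserved.

*Between events.* Both sides of the first identity grow at unit rate. The symmetry of Gaussian mutual information gives
$$
\operatorname{Var}(\mathbf u_{j_i}\mid\mathbf u_{A_{i-1}},\mathbf b(\tau))=\operatorname{Var}(\mathbf u_{j_i}\mid\mathbf u_{A_{i-1}})\,\frac{p_{i-1}}{p_i}. \tag{19}
$$
By (6), the logarithmic derivative of (19) is $p_i-p_{i-1}=q_{j_i}$. This preserves the second identity.

*At an overtaking.* After (17), the variables $\mathbf u_j$ and $\mathbf u_k$ are independent given $(\mathbf u_A,\mathbf b(\tau))$. Hence the conditional variances in the second identity are unchanged for both $j$ and $k$.

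Conditionally independent Gaussian measurements add their precisions. Given $\mathbf u_A$, the pair contributes precision $q_j+q_k$, and $\mathbf u_j$ alone contributes $q_j$. The new $\mathbf u_k$ therefore contributes $q_k$. This is the first identity for the new cell $A\cup\{k\}$. The span of $\mathbf u_{A_i}$ is unchanged for every other cell, so (18) holds for all particles.

Finally, $p_{i-1}/p_i\to1$ as $\tau\to\infty$. Thus (18) and (19) give the two stated formulas. The second extends to all $\tau\ge\theta_{A_i}$ because $\mathbf u$ is a description.

If $\mu_j=0$, then $\mathbf y_j=\mathbf v_j$. By induction, every coefficient in (17) that involves particle $j$ is zero. This proves the independence statement. ∎

## Appendix E: Proof of Lemma 4

Along the trajectory, using the current ranking, define
$$
F(\tau)=\frac2n\sum_ic_{j_i}H(\mathbf o_{j_i}\mid\mathbf o_{A_{i-1}},\mathbf b(\tau))=\frac2n\sum_i\beta_iH(\mathbf o_{A_i}\mid\mathbf b(\tau)).
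$$
Initially $F=0$. At entry $j$ it jumps by $2c_j\eta_j$. When $k$ overtakes $j$, with the set $A$ ahead of both, it jumps by
$$
\frac2n(c_k-c_j)\,I(\mathbf o_j;\mathbf o_k\mid\mathbf o_A,\mathbf b(\tau))\ \ge\ 0. \tag{20}
$$
Between events, (13) gives $\dot F=\sum_i\beta_i(J_{A_i}-1/\tau)$. After the last event, $F\le2\sum_jc_j(r_j+\eta_j)$, because conditioning reduces entropy.

Since $\sum_i\beta_i(p_i-1/\tau)=\sum_jc_jq_j$, these facts combine to give
$$
2\sum_jc_jr_j\ \ge\ 2\sum_jc_jR_j^*+\sum_{\text{cells}}\int\beta\,(J_A-p)\,d\tau . \tag{21}
$$
Each integral runs over the duration of its cell.

Fix a cell of positive duration, with set $A$, level $\ell$ and gap $d$. In its interior, define
$$
\zeta(\tau)=(\tau-\ell)^2J_A(\tau)-(\tau-\ell)-(e_A-\ell).
$$
Taking $\alpha=(\tau-\ell)/(\tau'-\ell)$ in (14) gives
$$
(\tau'-\ell)^2J_A(\tau')\le(\tau-\ell)^2J_A(\tau)+\tau'-\tau .
$$
Thus $\zeta$ is nonincreasing. By (15),
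$$
\zeta(\tau)\ \ge\ \frac{(e_A-\ell)^2}{\tau-e_A}\ \ge\ 0. \tag{22}
$$
Moreover, $J_A-p=p^2(\zeta+e_A-\ell)$ and $\dot d=\beta p^2$. Since the gap starts at zero,
$$
\int\beta\,(J_A-p)\,d\tau=(e_A-\ell)\,d_{\rm end}+\int\zeta\,\dot d\,d\tau , \tag{23}
$$
where $d_{\rm end}$ is the gap at the end of the cell. The integrals converge absolutely, because $J_A-1/\tau$, $p-1/\tau$ and $p^2$ are integrable over the cell.

For $s>0$, the set $\{\zeta>s\}$ is an initial segment of the cell, possibly empty. The integral of $\dot d$ over such a segment is a value of the gap, and so it is nonnegative. Fubini's theorem gives
$$
\int\zeta\,\dot d\,d\tau=\int_0^\infty\Big(\int_{\{\zeta>s\}}\dot d\,d\tau\Big)ds\ \ge\ 0. \tag{24}
$$
Finally, $d_{\rm end}=0$ for every cell except the final ones. Substituting (23) and (24) into (21) proves (9). ∎

**Remark 3.** Equality in (9) requires every jump (20) to vanish. For a description of the form (3), the first inequality in (22) is an equality, so $\zeta$ is strictly decreasing unless $e_A=\ell$. By (24), equality in (9) then also requires $e_A=\ell$ on every cell whose gap is somewhere positive.

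## Appendix F: Proof of Theorem 3

The right side of (12) is continuous in $P$. It equals $\Pi/V=e^{2(R_f+R_s)}$ at $P=V$, and it equals $1$ at $P=\Pi$. Hence a solution $P$ exists. Put $N'=(W+N)/a^2$, so that $NN'=P^2$.

*The trajectory.* At time $\tau_t$, let the fast particle $\mathsf F_t$ enter first and the slow particle $\mathsf S_t$ second. Give them masses
$$
\kappa_t^2\Big(\frac1P-\frac1\Pi\Big)\quad\text{and}\quad\kappa_t^2\Big(\frac1V-\frac1P\Big),
$$
with $W_1$ in place of $\Pi$ for $t=1$. The prices are $c_f=c_s+1$ and $c_s$, where $c_s>0$ solves
$$
c_s\Big(\frac1V-\frac1{V+W/a^2}\Big)=\frac1{V+W/a^2}-\frac1{V+N'} . \tag{25}
$$
For $2\le t\le T$, let $\mathsf F_t$ overtake $\mathsf S_{t-1}$ at time $\tau_t+N/\kappa_t^2$. These exchanges involve disjoint pairs of ranks. To verify that they define a trajectory, write $\tau=\tau_t+\nu/\kappa_t^2$.

The cell of the first $2t$ particles starts at $\nu=0$, with $p=\kappa_t^2/(V+\nu)$. For $t<T$, it has $\beta=c_s$ until $\nu=W/a^2$ and $\beta=-1$ afterwards. By (25), its gap closes exactly at $\nu=N'$, which is the prescribed overtaking time.

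The cell that replaces it has the set $S_{t+1}$. By (11), its level is $\tau_{t+1}-D/\kappa_{t+1}^2$. It has $\beta=1$, so its final gap is $\kappa_{t+1}^2/(D+N)$.

The cell of the first $2t-1$ particles has $p=\kappa_t^2/(P+\nu)$. For $1<t<T$, it has $\beta=1-1_{\{\nu>N\}}-1_{\{\nu>N'\}}$. Its gap therefore rises and then falls to
$$
\kappa_t^2\Big(\frac1P-\frac1{P+N}-\frac1{P+N'}\Big)=0,
$$
where we used $NN'=P^2$. For $t=1$ and $t=T$, one indicator is absent and $\beta\ge0$. Thus all gaps are nonnegative.

*Achievability.* The final ranking $\mathsf F_1,\mathsf F_2,\mathsf S_1,\mathsf F_3,\mathsf S_2,\dots$ respects arrival times. Lemmas 1 and 3 give distortion $D$ at every $t\ge2$. For $t\ge2$, twice the rate of $\mathsf F_t$ is
$$
\int_0^N\Big(\frac1{P+\nu}-\frac1{\Pi+\nu}\Big)d\nu+\int_N^\infty\Big(\frac1{D+\nu}-\frac1{a^2P+W+\nu}\Big)d\nu ,
$$
which equals $2R_f$ by (12). Since $\det L=1$, the sum of all the rates is
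$$
\tfrac12\log\det\operatorname{Cov}(\mathbf y)=\tfrac T2\log(\Pi/V)+O(1).
$$
The average slow rate therefore tends to $R_s$, and $(R_f,R_s,D)$ is sustainable.

*Converse.* Apply Lemma 4 to a code with distortions $D_t$. Apart from the cells $S_2,\dots,S_T$, only three final cells have positive final gaps. The first is $\{\mathsf F_1\}$, and it contributes $O(1)$. The other two contain $S_T$ and have gaps $O(\kappa_T^2)$. The estimation error for $\mathbf x_T$ from either of these two sets is at most $D_T$.

Let $\Sigma_f$ and $\Sigma_s$ be the total fast and slow rates. Then (9) gives
$$
2c_f\Sigma_f+2c_s\Sigma_s+\frac{\sum_tD_t}{D+N}\ \ge\ T\Big(2c_fR_f+2c_sR_s+\frac D{D+N}\Big)-O(1+D_T). \tag{26}
$$
By closure, (26) holds for all achievable pairs.

Suppose that $(R_f,R_s,D')$ is sustainable. Then $\sum_tD_t=O(T)$, so some $T'\in[T-\sqrt T,T]$ has $D_{T'}=O(\sqrt T)$. Apply (26) at horizon $T'$, divide by $T$, and let $T\to\infty$. This gives $D'\ge D$. ∎
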